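# On sharp constraint vectors: short proofs of Derks' characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C(A)$ be the cone of vectors $b$ for which every inequality of $Ax\le b$ is attained by some non-negative solution of the system. For a positive matrix $A$ without proportional rows, Derks determined when $C(A)$ is generated by the columns of an associated square matrix $Q$. We give a short, self-contained proof. The point is that a column of $Q$ stays in $C(A)$ when its diagonal coefficient is increased slightly. If $Q$ generates $C(A)$, this yields the invertibility of $Q$ and the signs of $Q^{-1}$ in one step. We also prove Derks' other two characterizations: equality of $C(A)$ with the column cone of $A$ and, for positive $A$, with a cone defined by two-variable inequalities.

*Keywords:* Linear inequality systems; Strong redundancy; Maximum-closed cones; Sign patterns

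## 1. Introduction

Consider a system $(Ax\le b,\ x\ge0)$, where $A$ is a real $(m\times n)$-matrix. A *witness* for constraint $i$ is a vector $x\ge0$ with $Ax\le b$ and $(Ax)_i=b_i$. In a feasible system, the constraints without a witness are the strongly redundant ones. Following Derks [2], we call $b$ *sharp* if all $m$ constraints have a witness, and we write $C(A)$ for the set of sharp vectors.

The main results of [2] are three characterizations. They tell when $C(A)$ equals the column cone $Col(A)=\{Ax:x\ge0\}$, when it is generated by certain vectors $\beta^1,\dots,\beta^m$, and when it equals an upper bound set $M(A)$. The last two concern positive matrices, and the second also excludes proportional rows.

The second characterization, Theorem 10 of [2], has the longest proof. It depends on five earlier results of that paper: a representation of $C(A)$ by slack variables (Lemma 1), a dimension theorem (Theorem 3), a lemma on deleting columns (Lemma 4), and both forms of the first characterization (Theorems 7 and 9). We know of no other proof in the literature.

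Our main contribution is a proof without this chain. Two lemmas of a few lines each are followed by one new step, identity (4) below, from which the inverse of $Q=(\beta^1,\dots,\beta^m)$ is read off. The same lemmas give the other two characterizations. No outside result is used, not even polyhedrality of $C(A)$ or a separation theorem.

The two lemmas are known in substance. Derks shows that $C(A)$ is closed under coordinate-wise maxima, and he writes a sharp vector as a maximum of elements of $Col(A)$. Tropical convex hulls have an analogous description (Hill, Lamboglia and Pasley Simon [3, Proposition 1.1]). The connection between order properties of polyhedra and inequalities with one exceptional sign, also used in [2], goes back to Cottle and Veinott [1] and Veinott [5]; for a tropical version see [3, Proposition 2.4 and Theorem 2.6]. After taking logarithms, the vectors $\beta^j$ and $\alpha^j$ below correspond to the columns of the dominator matrices of Johnson and Kambites [4].

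Section 2 contains the two lemmas. Section 3 treats the equality $C(A)=Col(A)$. Section 4, which does not depend on Section 3, gives the new proof of Derks' Theorem 10. Section 5 deals with $M(A)$, and Section 6 is a summary.

We denote the coefficients of $A$ by $a_{ik}$, its columns by $a^1,\dots,a^n$, unit vectors by $e^i$, and the transpose of $y$ by $y^t$. Inequalities, maxima and minima are coordinate-wise. A set is *maximum-closed* (*minimum-closed*) if it contains the maximum (minimum) of any two of its elements.

## 2. The sharp constraint set

Witnesses for the same constraint can be added and multiplied by non-negative scalars. Hence $C(A)$ is a convex cone.

**Lemma 1.** *A vector is sharp if and only if it is the maximum of a non-empty finite subset of $Col(A)$. In particular, $C(A)$ contains $Col(A)$ and is maximum-closed.*

**Proof.** If $x^1,\dots,x^m$ are witnesses for the $m$ constraints of $b$, then $b=\max_i Ax^i$. Conversely, let $b=\max_s Ax^s$ for finitely many $x^s\ge0$. Then $Ax^s\le b$ for all $s$, and each coordinate of $b$ is attained by some $Ax^s$. □

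**Lemma 2.** *Let $B$ be a matrix with at most one negative coefficient in each row, and let $BA\ge0$. Then $Bb\ge0$ for every sharp $b$.*

**Proof.** Let $y^t$ be a row of $B$. Choose $i$ such that $y_j\ge0$ for all $j\ne i$, and let $x$ be a witness for constraint $i$. The vector $b-Ax$ is non-negative and vanishes in coordinate $i$. Hence $y^tb\ge y^tAx\ge0$. □

## 3. The case $C(A)=Col(A)$

**Theorem 3** ([2, Theorem 7]). *For any real matrix $A$, the equality $C(A)=Col(A)$ holds exactly when $Col(A)$ is maximum-closed.*

**Proof.** By Lemma 1, $C(A)$ is the smallest maximum-closed set containing $Col(A)$. □

This is essentially Derks' argument, with Lemma 1 replacing his calculation with slack variables. For invertible matrices the condition becomes a sign test.

**Theorem 4** ([2, Theorem 9]). *For an invertible square matrix $A$, the equality $C(A)=Col(A)$ holds exactly when no row of $B=A^{-1}$ has two negative coefficients.*

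**Proof.** If no row has two negative coefficients, Lemma 2 gives $b=A(Bb)\in Col(A)$ for every sharp $b$.

Suppose instead that $B_{ri}<0$ and $B_{rj}<0$ with $i\ne j$. The vectors $v=Be^i/B_{ri}$ and $w=Be^j/B_{rj}$ satisfy $v_r=w_r=1$. Choose $z$ with $z_r=-1$ and with the other coordinates so large that $z+v\ge0$ and $z+w\ge0$. By Lemma 1, the vector
$$\max\big(A(z+v),A(z+w)\big)=Az+\max\big(e^i/B_{ri},\,e^j/B_{rj}\big)=Az$$
is sharp. It is not in $Col(A)$, because $A$ is injective and $z_r<0$. □

## 4. The case $C(A)=Col(Q)$

From now on all coefficients of $A$ are positive. For a row index $j$, scale each column so that its $j$-th coordinate is 1, and take the maximum:
$$\beta^j=\max_{1\le k\le n}\ a^k/a_{jk}. \tag{1}$$
Thus $\beta^j_j=1$, and $\beta^j$ is sharp by Lemma 1. For $x\ge0$ we have
$$Ax=\sum_k (a_{jk}x_k)\,\frac{a^k}{a_{jk}}\ \le\ (Ax)_j\,\beta^j. \tag{2}$$
So the feasible region of $\beta^j$ is $\{x\ge0:(Ax)_j\le1\}$, which is how these vectors are introduced in [2].

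Let $Q$ be the $(m\times m)$-matrix with columns $\beta^1,\dots,\beta^m$. Since $C(A)$ is a convex cone,
$$Col(Q)\subseteq C(A). \tag{3}$$

**Theorem 5** ([2, Theorem 10]). *Let $A$ be positive, with no two rows proportional. Then $C(A)=Col(Q)$ if and only if*

(i) *all columns of $A$ lie in $Col(Q)$, and*

(ii) *$Q$ has an inverse with at most one negative coefficient in each row.*

*Moreover, in that case all off-diagonal coefficients of $Q^{-1}$ are non-negative.*

**Proof.** Assume (i) and (ii). Then $Q^{-1}A\ge0$, so Lemma 2 gives $Q^{-1}b\ge0$ for every sharp $b$. Together with (3), this proves $C(A)=Col(Q)$.

Conversely, assume $C(A)=Col(Q)$. The columns of $A$ are sharp, so (i) holds. Fix $j$, and let $u\in Col(A)$ be the arithmetic mean of the $n$ vectors $a^k/a_{jk}$ in (1). Then $u_j=\beta^j_j=1$. For $i\neq j$, rows $i$ and $j$ are not proportional, so the ratios $a_{ik}/a_{jk}$ are not all equal. Their mean $u_i$ is therefore smaller than their maximum $\beta^j_i$. Hence, for sufficiently small $\varepsilon>0$,
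$$\max\big(\beta^j,(1+\varepsilon)u\big)=\beta^j+\varepsilon e^j. \tag{4}$$
This vector is sharp by Lemma 1, so it equals $Qp$ for some $p\ge0$. Since $\beta^j=Qe^j$, we obtain
$$Q\,\frac{p-e^j}{\varepsilon}=e^j. \tag{5}$$
Such an equation holds for every $j$. Thus $Q$ is invertible, and column $j$ of $Q^{-1}$ is $(p-e^j)/\varepsilon$, which is non-negative outside position $j$. This proves (ii) and the last assertion. □

As an illustration, take the following example from [2], in which $C(A)=Col(Q)$:
$$A=\begin{pmatrix}1&\frac12\\1&1\\1&3\end{pmatrix},\qquad Q=\begin{pmatrix}1&1&1\\2&1&1\\6&3&1\end{pmatrix}.$$
For $j=2$ we have $\beta^2=(1,1,3)^t$ and $u=(\frac34,1,2)^t$, so we may take $\varepsilon=\frac13$. The vector in (4) is $(1,\frac43,3)^t=Q(\frac13,\frac16,\frac12)^t$. By (5), the second column of $Q^{-1}$ is $(1,-\frac52,\frac32)^t$.

## 5. The case $C(A)=M(A)$

In this section $A$ is positive, and proportional rows are allowed. Put
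$$\alpha^j=\min_{1\le k\le n}\ a^k/a_{jk}. \tag{6}$$
Then $\alpha^j_i=1/\beta^i_j$, so the upper bound set can be written in two ways:
$$M(A)=\{b\ge0:\ b\le b_i\beta^i\text{ for all }i\}=\{b\ge0:\ b_j\alpha^j\le b\text{ for all }j\}. \tag{7}$$
An inequality $b_j\le c\,b_i$ with $c>0$ is preserved under maxima and minima. Hence $M(A)$ is both maximum-closed and minimum-closed. It contains $Col(A)$ by (2), and therefore contains $C(A)$ by Lemma 1.

**Lemma 6** ([2, Lemma 15]). *For positive $A$ and each $j$, the following are equivalent:*

a) *$\alpha^j=a^k/a_{jk}$ for some $k$;*

b) *$\alpha^j$ is sharp;*

c) *constraint $j$ of the system $(Ax\le\alpha^j,\ x\ge0)$ has a witness.*

**Proof.** Clearly a) implies b), and b) implies c). Let $x$ be a witness as in c). Then $(Ax)_j=1$, so the sum in (2) expresses $Ax$ as a convex combination of the vectors $a^k/a_{jk}$. Each of these is at least $\alpha^j$, while $Ax\le\alpha^j$. So each one with positive weight equals $\alpha^j$. □

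**Theorem 7** ([2, Theorems 13 and 14]). *For positive $A$, the following are equivalent:*

a) *$C(A)=M(A)$;*

b) *$C(A)$ is minimum-closed;*

c) *every $\alpha^j$ is sharp;*

d) *every $\alpha^j$ is a multiple of a column of $A$.*

**Proof.** Since $M(A)$ is minimum-closed, a) implies b). By (6), b) implies c). Assume c), and let $b\in M(A)$. From (7) and $\alpha^j_j=1$ we get $b=\max_j b_j\alpha^j$, which is sharp by Lemma 1. So c) implies a). Finally, c) and d) are equivalent by Lemma 6 and $\alpha^j_j=1$. □

The step from c) to a) is Derks' own; see also [4, Lemma 2.4].

The condition $b\ge0$ in (7) is not written in [2]. It is automatic as soon as two rows $i,j$ are not proportional. Indeed, then $\beta^j_i\beta^i_j>1$, so the inequalities $b_i\le\beta^j_ib_j\le\beta^j_i\beta^i_jb_i$ force $b_i\ge0$, and hence $b\ge b_i\alpha^i\ge0$. If $A$ has rank one, the condition is needed for the theorem to be true: without it $M(A)$ would be a line, whereas $C(A)$ is a minimum-closed half-line.

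## 6. Summary

For every real matrix $A$, the sharp vectors are the finite maxima of elements of $Col(A)$. We have derived the three characterizations of [2] from this fact and the sign estimate of Lemma 2.

The main simplification concerns positive matrices without proportional rows. For these, $\beta^j+\varepsilon e^j$ is sharp for small $\varepsilon>0$, because a mean of numbers that are not all equal is smaller than their maximum. If the vectors $\beta^j$ generate $C(A)$, expanding the perturbed vectors in the generators produces $Q^{-1}$ and shows that it is non-negative off the diagonal.

## References

[1] Cottle, R.W., and Veinott, A.F., Jr., "Polyhedral sets having a least element", *Mathematical Programming* 3 (1972) 238–249.

[2] Derks, J.J.M., "On linear inequality systems without strongly redundant constraints", *European Journal of Operational Research* 81 (1995) 652–662.

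[3] Hill, C., Lamboglia, S., and Pasley Simon, F., "Tropical convex hulls of polyhedral sets", arXiv:1912.01253, 2019.

[4] Johnson, M., and Kambites, M., "Convexity of tropical polytopes", arXiv:1411.1630, 2014.

[5] Veinott, A.F., Jr., "Representation of general and polyhedral subsemilattices and sublattices of product spaces", *Linear Algebra and its Applications* 114/115 (1989) 681–704.
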